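# Copy Head Emergence Without an Ansatz: Sharp Thresholds and a Proof of the First-Order Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavie et al. recently predicted that a Bayesian softmax attention head learns to copy through a first-order phase transition in the number $P$ of training sequences. Their derivation restricts attention to a two-parameter family, replaces the sample by the population, and works at low temperature. For any fixed vocabulary, we prove the transition for the full posterior without these three steps. With sequence length $L$, vocabulary size $V$, noise scale $\bar\sigma^2$ and prior scale $g_W$, the threshold is

$$P^*=\frac{\bar\sigma^2}{4g_W}\frac{V}{V-1}\,L\ln^2(LV).$$

At fixed $V$ this is asymptotically half the earlier estimate. In the original population setting the formula holds up to $V=L^{1-\varepsilon}$, where it is smaller than that estimate by a polynomial factor. For fixed $V\ge3$ in that setting, we also prove that the global minimizer jumps across a barrier at every large finite $L$, and we locate the jump to relative precision $O(\ln^{-2}L)$. For linear attention we determine the limiting learning curve, which has a second-order transition at $P\asymp L^{3/2}$.

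## 1 Introduction

Induction heads are a basic mechanism of in-context learning, and they tend to appear suddenly during training [2]. Their first component is a head that copies the previous token. Experiments tie the sudden arrival of several capabilities to the learning of such sparse attention patterns [3]. It is natural to ask for a model in which this abruptness can be proved.

Lavie, Fischer, Lekov, Van Maele, Ringel and Helias [1] proposed such a model: one infinitely wide attention head with Gaussian priors, trained to shift its input by one position. They assumed that the attention matrix is a combination of uniform pooling and the shift. For softmax attention, the resulting one-dimensional action has two competing minima. They estimated that the minima exchange order at

$$P_{\rm est}=\frac{\bar\sigma^2}{4g_W}\frac{V}{V-1}\,L\ln^2L\left(1+\sqrt{1+\frac{4(V-1)g_W}{g_O\ln^2L}}\right),\tag{1}$$

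where $g_O$ is the scale of the readout prior. For linear attention they found a gradual crossover to copying near $P\sim L^{3/2}$.

Their simulations support the ansatz, but symmetry alone does not justify it. The network could learn some positions before others, favor particular keys, or let attention depend on the tokens. Any of these could move the threshold or smooth out the jump. In this work we optimize and integrate over all such possibilities.

**Our main contributions are:**

- **The sharp softmax threshold (Theorem 2).** The full posterior passes from trivial loss to vanishing loss at $P^*$. At fixed $V$ this holds for the finite-sample likelihood, from unit temperature down to zero. The ratio $P_{\rm est}/P^*$ tends to $2$ at fixed $V$, and is of order $\sqrt V/\ln L$ for $\ln^2L\ll V\le L^{1-\varepsilon}$.
- **A discontinuity at finite length (Theorem 3).** For the population action and fixed $V\ge3$, every network of intermediate loss lies above the minimum by at least a constant times $L(\ln\ln L)^2$ near the threshold. The global minimizer therefore jumps at a single value of $P$.
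- **The learning curve of linear attention (Theorem 1).** At zero temperature, the normalized loss converges to $\min\{1,(P_{\rm lin}/P)^2\}$, with $P_{\rm lin}$ explicit.

### 1.1 Related Work

**Bayesian feature learning in attention.** The model, the prediction of a first-order transition, and the scales $L\ln^2L$ and $L^{3/2}$ are due to [1]. Our upper bounds use trial states adapted from its ansatz. The main new ingredients are matching lower bounds that hold for all parameters.

**Phase transitions in solvable attention models.** Cui et al. [4] found a transition between positional and semantic attention. Duranthon et al. [5] compared softmax and linear attention on single-location regression. Catteau et al. [6] derived second-order transitions in head specialization under replica symmetry. These works treat other tasks, with high-dimensional Gaussian tokens. Here the large parameter is the sequence length.

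**Attention over long contexts.** With bounded scores, a single token has vanishing influence on a softmax layer [7, 8], and scaling the scores by $\ln L$ counteracts this [9]. Lemma 4 is a quantitative statement of this kind. It allows arbitrary token-dependent scores and a large readout.

**All-or-nothing phenomena.** Rigorous jumps from trivial to perfect recovery are known in sparse estimation [10, 11], where the signal is drawn from the prior. Our teacher is fixed, and the threshold is set by the prior cost of representing it.

## 2 A Model for the Emergence of Copy Heads

Positions lie in $\mathbb Z/L\mathbb Z$, and we write $\ell=\ln L$. The tokens $x_a$ are independent and uniform on $[V]$. The label at position $a$ is the one-hot vector $y^a=e_{x_{a-1}}$. Its mean is $\bar y=\mathbf 1/V$. The constant predictor $\bar y$ has squared error $R_0=1-1/V$ on every example.

At infinite width, the scores and values in [1] are independent Gaussian processes built from the kernel $\delta_{ab}+\mathbb 1[x_a=x'_b]$. The values have this kernel and the scores have its tensor square, up to scale. These processes are realized exactly by

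$$s_{ab}=T_{ab}+C_{x_ab}+D_{ax_b}+H_{x_ax_b},\qquad w_b=U_{x_b}+B_b\in\mathbb R^V,\qquad f^a=\sum_bA_{ab}w_b .$$

The entries of $W=(T,C,D,H)$ are independent $\mathcal N(0,g_W/\chi)$. The entries of $O=(U,B)$ are independent $\mathcal N(0,g_O/\chi)$. Softmax attention uses $A_{ab}=e^{s_{ab}}/\sum_{b'}e^{s_{ab'}}$, and linear attention uses $A_{ab}=s_{ab}/L$. We write $\Theta=(W,O)$ and call $t_a=T_{a,a-1}$ the *copy logit* of row $a$. Unmarked norms are Euclidean or Frobenius.

The test loss is $R=L^{-1}\sum_aR_a$, where $R_a=\mathbb E\|y^a-f^a\|^2$. The training loss $\hat R$ is the corresponding average over $P$ independent sequences. The clipped test loss $R^{\rm clip}$ replaces $f^a$ by $\Pi f^a$, where $\Pi$ is the projection onto the unit ball. Clipping never increases the error.

**Scaling.** The constants $g_W,g_O>0$ are fixed, and $L\to\infty$. The quantities $V,P,\bar\sigma^2$ and the inverse temperature $\chi$ may depend on $L$. The likelihood is Gaussian with variance $L\bar\sigma^2/\chi$, which is the normalization of the reduced actions in [1]. We treat two likelihoods:

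- the *exact* likelihood, which uses $\hat R$;
- the *equivalent-kernel* (EK) likelihood of [1], in which $\hat R$ is replaced by $R$ and $P$ is a positive real number.

## 3 Copy Head Emergence as a Phase Transition

### 3.1 The Posterior over All Parameters

Put

$$\varsigma^2=\frac{g_W}{\chi},\qquad\lambda=\frac{g_W}{g_O},\qquad\vartheta=\frac{g_WR_0P}{\bar\sigma^2L}.$$

The posterior density is proportional to $e^{-S/(2\varsigma^2)}$, with action

$$S(\Theta)=\|W\|^2+\lambda\|O\|^2+L\vartheta\,\hat R/R_0 .\tag{2}$$

Thus $\vartheta$ is the amount of action saved by learning one position. The free energy is

$$F=-2\varsigma^2\ln\mathbb E_{\rm prior}\exp\Big(-\frac{L\vartheta\hat R}{2\varsigma^2R_0}\Big).$$

For $\chi=\infty$ we set $F=\min S$, and a posterior draw means an arbitrary global minimizer. Limits are in probability, jointly over the training set and one posterior draw.

### 3.2 Linear Attention: A Continuous Transition

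**Theorem 1.** *Consider linear attention with fixed $V\ge2$, $\chi=\infty$, $\bar\sigma^2$ bounded below, and either likelihood. Let*

$$P_{\rm lin}=\frac{\bar\sigma^2\,V\,L^{3/2}}{\sqrt{(V-1)g_Og_W}},$$

*and suppose $P/P_{\rm lin}\to\alpha\in(0,\infty)$. Then*

$$\frac R{R_0}\to\min\{1,\alpha^{-2}\},\qquad\frac{F}{\sqrt{\lambda(V-1)}\,L^{3/2}}\to\begin{cases}\alpha,&\alpha\le1,\\2-1/\alpha,&\alpha\ge1.\end{cases}$$

The proof is in App. A. The limiting free energy is continuously differentiable, and its second derivative jumps at $\alpha=1$. So the crossover of [1] sharpens into a second-order transition as $L\to\infty$. The constant has $V/\sqrt{V-1}$ in place of the $\sqrt V$ obtained there from the curvature at the origin. The earlier pooling transition of [1] occurs at $P\ll L^{3/2}$ and is not visible on this scale.

### 3.3 Softmax Attention: Order Parameter and Sample Complexity

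Let $\tau=\frac12\ln(LV)$, so that $\vartheta=\tau^2P/P^*$.

**Theorem 2.** *Fix $\varepsilon_0>0$. Consider softmax attention with*

$$2\le V\le L^{1-\varepsilon_0},\qquad1\le\chi\le\infty,\qquad V=o(\chi\ell).$$

*For the exact likelihood, assume also $V=o(\bar\sigma^2\ell)$. If $P/P^*\to\alpha\in(0,\infty)$, then*

$$\frac F{L\tau^2}\to\min\{\alpha,1\}.$$

*If moreover $\alpha\ne1$, then*

$$\frac{\hat R}{R_0}\to\mathbb 1[\alpha<1],\qquad\frac{R^{\rm clip}}{R_0}\to\mathbb 1[\alpha<1],\qquad\frac1L\sum_a\Big(\frac{t_a}\tau-\mathbb 1[\alpha>1]\Big)^2\to0.$$

The proof is in Apps. B and C. The hypotheses hold whenever $V$, $\bar\sigma^2$ and $\chi\ge1$ are fixed. For the EK likelihood with $\chi\ge L$, they hold for all $2\le V\le L^{1-\varepsilon_0}$.

The value of $\tau$ can be understood as follows. The data can pay for a readout of squared norm about $L$, up to logarithms. A typical token value then has norm about $\sqrt{L/V}$. An attention weight of about $\sqrt{V/L}$ on the previous token suffices, and this requires a logit of $\tau$. Each row costs $\tau^2$ and saves $\vartheta$.

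The estimate (1) is larger because it evaluates the action at an attention weight of order $L^{-1/2}$, which is below the optimal weight.

### 3.4 Softmax Attention: The Jump at Finite Length

At $\alpha=1$, the lower bound behind Theorem 2 takes the same value for every fraction of copying rows. It therefore leaves open a continuous change inside a narrow window. The next theorem excludes this. Define

$$\phi_n(t)=t^2+\frac{\vartheta}{1+e^{2t}/n},\qquad m_n=\min_{t\in\mathbb R}\phi_n(t),\qquad\vartheta_0=\min_{t\ge\ell/4}t^2(1+Le^{-2t}).$$

**Theorem 3.** *Consider softmax attention with the EK likelihood. Fix $V\ge3$ and $\varepsilon\in(0,1/4]$. There is $\gamma>0$ such that the following hold for all large $L$.*

*(a) Uniformly for $|\vartheta-\ell^2/4|\le\gamma\ell^2/2$, we have $\min S=Lm_L+O(L)$.*

*(b) In the same range, every $\Theta$ with $\varepsilon\le R/R_0\le1-\varepsilon$ satisfies*

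$$S(\Theta)\ge\min S+\frac{\varepsilon}{200}\,L\ln^2\ell .$$

*(c) There is $P_c$ such that all minimizers have $R>(1-\varepsilon)R_0$ for $P<P_c$, and all have $R<\varepsilon R_0$ for $P>P_c$. Minimizers of both kinds exist at $P_c$. Moreover,*

$$P_c=\frac{\bar\sigma^2L}{g_WR_0}\big(\vartheta_0+O(1)\big)=\frac{\bar\sigma^2}{4g_W}\frac V{V-1}\,L\Big(\ell^2+2\ell\ln\frac{e\ell}2+O(\ln^2\ell)\Big).$$

The proof is in App. D. By (b), every continuous path between the two kinds of minimizer at $P_c$ crosses a barrier.

The mechanism is that one copying row forces a large readout, which amplifies noise in every other row. We show that the rows cannot cheaply switch off this noise individually. A partly learned network must instead suppress the keys that it does not copy, and the key biases that do so produce the barrier.

## 4 Discussion

The results prove the contrast proposed in [1] for the unrestricted model. Linear attention acquires copying continuously, and softmax attention acquires it in one jump. The upper bound in Theorem 3(a) uses the pooling-plus-shift ansatz. Near the threshold, that ansatz is therefore accurate to $O(1)$ per row, in an action of order $\ell^2$ per row.

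**Implications for predicting emergence.** At every fixed $\alpha<1$, the normalized loss and copy logits have the same limits. Neither gives advance warning of the softmax transition at leading order.

**Limitations and Outlook.** We take the infinite-width prior of [1] as given, and we do not study training dynamics. Theorem 1 concerns $\chi=\infty$. Theorem 3 is proved only for the EK likelihood and fixed $V\ge3$. Its extension to the exact likelihood remains open. The corrections to $P^*$ decay logarithmically, so the leading formula is not a numerical prediction for short sequences. Causal masking, several heads and a second layer are natural next cases.

## References

[1] I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel, M. Helias. Phase transitions in attention: A Bayesian theory of copy head emergence. arXiv:2606.12058, 2026.

[2] C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

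[3] V. Baherwani, Z. Chen, S. Qiu, A. G. Wilson, P. Izmailov. Emergent capabilities arise randomly from learning sparse attention patterns. arXiv:2606.25010, 2026.

[4] H. Cui, F. Behrens, F. Krzakala, L. Zdeborová. A phase transition between positional and semantic learning in a solvable model of dot-product attention. arXiv:2402.03902, 2024.

[5] O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová. Statistical advantage of softmax attention: Insights from single-location regression. arXiv:2509.21936, 2025.

[6] L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: Phase transitions in sample complexity. arXiv:2611.26228, 2026.

[7] M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.

[8] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). *ICML*, 2025.

[9] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

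[10] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

[11] J. Barbier, N. Macris, C. Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. arXiv:2006.07971, 2020.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

# Appendix

## A Deriving the Learning Curve of Linear Attention

We prove Theorem 1, first for the EK likelihood. Put $N_1=\sqrt{\lambda(V-1)}\,L^{3/2}$, so that $L\vartheta=(\alpha+o(1))N_1$.

**Upper bound.** Fix $z\in[0,1]$. Choose $t,u\ge0$ with $tu=zL$ and $Lt^2=\lambda(V-1)u^2$. Then $t=O(L^{1/4})$ and $u=O(L^{3/4})$. Set

$$t_a=t,\qquad H_{qv}=L^{-1/2},\qquad U_v=\sqrt L\,\bar y+u(e_v-\bar y),$$

and let all other parameters vanish. The output is

$$f^a=\bar y+z(y^a-\bar y)+tL^{-1/2}\bar y+uL^{-3/2}\sum_b(e_{x_b}-\bar y).$$

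The last two terms vanish in mean square. The prior cost is $2zN_1+O(L)$. Hence

$$\min S/N_1\le2z+\alpha(1-z)^2+o(1).\tag{3}$$

**Lower bound.** Let $S(\Theta)=O(N_1)$. Then $R=O(1)$, and both $\|T\|^2$ and $\|U\|^2$ are $O(L^{3/2})$. For $b\ne a$ define

$$\Gamma_{ab}=\mathbb E\langle e_{x_b}-\bar y,f^a\rangle,\qquad u_0=\frac1V\sum_v\langle e_v-\bar y,U_v\rangle .$$

Cauchy–Schwarz gives $|u_0|\le\sqrt{R_0/V}\,\|U\|$.

Only the $b$-th summand of $f^a$ contributes to $\Gamma_{ab}$. Let $\bar C_b$ and $\bar H_v$ denote averages over the query token. Then $\Gamma_{ab}=u_0T_{ab}/L+\Lambda_{ab}$, where

$$L\Lambda_{ab}=u_0\bar C_b+\frac1V\sum_v(D_{av}+\bar H_v)\langle e_v-\bar y,U_v+B_b\rangle .$$

This formula defines a matrix $\Lambda$ of rank at most $V+1$. Bessel's inequality gives $\sum_{b\ne a}\Gamma_{ab}^2\le\mathbb E\|f^a\|^2\le2(1+R_a)$. Since $u_0^2\|T\|^2/L^2=O(L)$, it follows that $\sum_{a\ne b}\Lambda_{ab}^2=O(L)$.

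Split the positions into at most three sets $I$, each without consecutive elements. The submatrix of $\Lambda$ with rows $I$ and columns $I-1$ contains no diagonal entry of $\Lambda$. Its trace is at most $\sqrt{V+1}$ times its Frobenius norm in absolute value. Thus $\sum_a\Lambda_{a,a-1}=O(\sqrt L)$.

Now put $z=(LR_0)^{-1}\sum_a\Gamma_{a,a-1}$. The preceding bounds give

$$|z|\le\frac{\|T\|\,\|U\|}{\sqrt{V-1}\,L^{3/2}}+o(1),\qquad\text{so}\qquad\frac S{N_1}\ge2|z|+\alpha\frac R{R_0}-o(1).$$

Also $L^{-1}\sum_a\mathbb E\langle y^a-\bar y,y^a-f^a\rangle=R_0(1-z)$. By Cauchy–Schwarz, $R/R_0\ge(1-z)^2$.

The strongly convex function $2|z|+\alpha(1-z)^2$ is minimized at $z_*=(1-1/\alpha)_+$. Comparison with (3) gives the free energy. It also shows that $z\to z_*$ and $R/R_0\to(1-z_*)^2$ whenever $S(\Theta)\le(1+o(1))\min S$.

**Exact likelihood.** We use the matrix Chernoff bound [12, Theorem 1.1] in the following form. If $\psi_1,\dots,\psi_P\in\mathbb R^d$ are i.i.d., with $\mathbb E\psi\psi^\top=I$ and $\|\psi\|^2\le k$, then for $0<\eta<1$,

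$$\Pr\Big(\Big\|\frac1P\sum_j\psi_j\psi_j^\top-I\Big\|_{\rm op}>\eta\Big)\le2d\,e^{-P\eta^2/(3k)}.$$

Each coordinate of $y^a-f^a$ is a sum over $b$ of functions of $(x_a,x_b)$. This function space has an orthonormal basis of $O(L)$ uniformly bounded functions, obtained from products of a basis on $[V]$ that contains the constant. So $d,k=O(L)$, while $P\gg L\ell$.

A union bound over $a$ gives $\hat R=(1+o(1))R$ for all $\Theta$ simultaneously, with probability tending to one. Every exact minimizer is then within a factor $1+o(1)$ of minimizing the EK action, and the conclusions carry over. ∎

## B Bounding the Loss of a Single Softmax Row

Fix a row $a$ and condition on $x_a=q$. Write $R_{aq}$ and $R^{\rm clip}_{aq}$ for the conditional losses. Define

$$\kappa_b=\frac{e^{T_{ab}+C_{qb}}}{\sum_{b'}e^{T_{ab'}+C_{qb'}}},\qquad g(v)=\frac{Ve^{D_{av}+H_{qv}}}{\sum_{v'}e^{D_{av'}+H_{qv'}}},\qquad\zeta=\sum_b\kappa_bg(x_b).$$

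Then $A_{ab}=\kappa_bg(x_b)/\zeta$. The function $g$ has mean one and is at most $V$.

**Lemma 4.** *Let $J$ be a nonempty set of positions not containing $a-1$ or $a$. Suppose $T_{ab}\ge-h$ and $C_{qb}\ge C_{q,a-1}$ for all $b\in J$. Put $\omega_a=1+\|U\|/\sqrt V+\|B_{a-1}\|$. Then $\kappa_{a-1}\le e^{t_a+h}/|J|$, and*

$$R^{\rm clip}_{aq}\ge R_0-13\Big(\frac{e^{t_a+h}\omega_a}{|J|}\Big)^{2/3}-4Ve^{-|J|/(8V)}.$$

*Proof.* For $b\in J$ we have $\kappa_b\ge\kappa_{a-1}e^{-t_a-h}$. Summing over $J$ gives the first claim.

By Chernoff's bound, every token occurs at least $|J|/(2V)$ times in $J$, except with probability at most $Ve^{-|J|/(8V)}$. On that event $\sum_{b\in J}g(x_b)\ge|J|/2$, so

$$p:=A_{a,a-1}\le\frac{2e^{t_a+h}}{|J|}\,g(x_{a-1}).$$

Write $f^a=(1-p)\tilde f+pw_{a-1}$, where $\tilde f$ is the output with key $a-1$ removed. It is independent of $y^a$, so $\mathbb E\|y^a-\Pi\tilde f\|^2\ge R_0$.

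The map $\Pi$ is 1-Lipschitz, and $\|\Pi((1-p)\tilde f)-\Pi\tilde f\|\le p$. Hence $\|\Pi f^a-\Pi\tilde f\|\le z$, where $z=p(1+\|w_{a-1}\|)$. The two clipped losses lie in $[0,4]$ and differ by at most $4\min\{2,z\}\le8z^{2/3}$. Finally, Hölder's inequality gives

$$\mathbb E\big[g(x_{a-1})^{2/3}(1+\|w_{a-1}\|)^{2/3}\big]\le(\mathbb Eg)^{2/3}\big(\mathbb E(1+\|w_{a-1}\|)^2\big)^{1/3}\le\omega_a^{2/3}.$$

Since $8\cdot2^{2/3}<13$, the lemma follows. ∎

To find suitable sets $J$, define the *$q$-rank* of a position $b$ as $\#\{b':C_{qb'}\ge C_{qb}\}$. For any $m>0$, fewer than $m$ positions have $q$-rank below $m$.

We also need a continuity estimate. Softmax is 2-Lipschitz from the supremum norm to the sum norm. Therefore, on every input,

$$\|f^a(\Theta)-f^a(\Theta')\|\le2\|O-O'\|+8\|O'\|\,\|W-W'\|.\tag{4}$$

On the right, only row $a$ of $T$ and of $D$ needs to be included.

## C Deriving the Softmax Threshold

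We prove Theorem 2. Put $N=L\tau^2$ and $\alpha_L=P/P^*$, so that $L\vartheta=\alpha_LN$. The hypotheses give

$$\ell/2\le\tau\le\ell,\qquad\varsigma^2\le g_W,\qquad\varsigma^2VL\ell=o(N).\tag{5}$$

### Upper bound on the free energy

Draw the entries $T_{ab}$ with $b\ne a-1$ from the prior. For $\chi=\infty$, set them to zero. Take $C,D,H,B=0$. We complete this choice in two ways.

*Null state.* Set $t_a=0$ and $U_v=\bar y$. Then $\hat R=R_0$ and $\|U\|^2=1$.

*Copy state.* Put $p=\sqrt{V\ell/L}=o(1)$ and $Z_a=\sum_{b\ne a-1}e^{T_{ab}}$. Set

$$t_a=\ln\frac{pZ_a}{1-p},\qquad U_v=\bar y+\frac{e_v-\bar y}p .$$

Then $A_{a,a-1}=p$ and $\|U\|^2\le1+L/\ell=o(N)$. Moreover,

$$f^a-y^a=p^{-1}\sum_{b\ne a-1}A_{ab}(e_{x_b}-\bar y).$$

Let $\bar T_a$ be the mean of the $L-1$ random entries of row $a$. Jensen's inequality gives $Z_a\ge(L-1)e^{\bar T_a}$. Hence $\mathbb E\sum_{b\ne a-1}A_{ab}^2\le e^{2\varsigma^2}/(L-1)$, and $\mathbb ER=O(1/(V\ell))$.

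Also $\bar T_a\le\ln(Z_a/(L-1))\le Z_a/(L-1)$, and both bounds have second moment $O(1)$. Since $\ln(pL)=\tau+\frac12\ln\ell$, we get $\mathbb E\sum_at_a^2=(1+o(1))N$.

For finite $\chi$, perturb the $O(VL)$ coordinates $t_a,C,D,H,U,B$ of either state by independent centered Gaussians, with $L^{-6}$ times their prior variance. Call the resulting law $Q$. By (4), the outputs change by $o(1)$ in mean square, uniformly in the input. The formula for Gaussian relative entropy gives

$$2\varsigma^2\,{\rm KL}(Q\,\|\,{\rm prior})=\mathbb E\Big[\sum_at_a^2+\lambda\|U\|^2\Big]+O(\varsigma^2VL\ell),$$

where the expectation refers to the unperturbed state. The error is $o(N)$ by (5).

The Gibbs variational inequality states that

$$F\le2\varsigma^2\,{\rm KL}(Q\,\|\,{\rm prior})+\alpha_LN\,\mathbb E_Q\hat R/R_0 .$$

For the null state, $\mathbb E_Q\hat R=R_0+o(1)$. For the copy state, $\mathbb E_Q\hat R\to0$ in probability, by Markov's inequality. Thus, with probability tending to one,

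$$F\le(\min\{\alpha,1\}+o(1))N.\tag{6}$$

For $\chi=\infty$, evaluating $S$ at the two states gives (6) directly.

### A uniform lower bound on the loss

Let $\mathcal G=\{\|W\|^2\le KL^2,\ \|O\|^2\le KN\}$, with $K$ a large constant. A vector $X\sim\mathcal N(0,s^2I_d)$ satisfies $\Pr(\|X\|^2\ge r)\le2^{d/2}e^{-r/(4s^2)}$. By (5), we can choose $K$ so that the prior mass of $\mathcal G^c$ is at most $e^{-N/\varsigma^2}$.

Let $\rho$ be the fraction of rows with $t_a>\tau-2\sqrt\ell$. We claim that, with probability tending to one and uniformly on $\mathcal G$,

$$R_0(1-\rho)-o(1)\le R^{\rm clip}\le\hat R+o(1).\tag{7}$$

For the first inequality, fix $q$ and discard a row $a$ if any of the following holds:

- more than $L/(2\sqrt\ell)$ of its entries $T_{ab}$ are below $-\sqrt\ell$;
- position $a-1$ has $q$-rank below $L/\sqrt\ell$;
- $\|B_{a-1}\|>\ell^2$.

On $\mathcal G$ this discards $O(L/\sqrt\ell)$ rows. For every remaining row, Lemma 4 applies with $h=\sqrt\ell$, $|J|\ge L/(3\sqrt\ell)$ and $\omega_a=O(\ell^2\sqrt{L/V})$. If $t_a\le\tau-2\sqrt\ell$, then

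$$e^{t_a+h}\omega_a/|J|=O(\ell^{5/2}e^{-\sqrt\ell})=o(1).$$

The last term in Lemma 4 vanishes because $V\le L^{1-\varepsilon_0}$. Averaging over $a$ and $q$ proves the first inequality.

The second inequality is immediate for the EK likelihood. For the exact likelihood, the clipped loss of one row lies in $[0,4]$ and depends on at most $6VL$ coordinates. These range over a set of radius $O(L)$, on which the loss is $O(L)$-Lipschitz by (4). A net of mesh $L^{-2}$ has $e^{O(VL\ell)}$ points.

By assumption $P\gg VL\ell$. Hoeffding's inequality and a union bound over nets and rows show that the empirical clipped loss is $R^{\rm clip}+o(1)$, uniformly on $\mathcal G$. The empirical clipped loss is at most $\hat R$, which proves (7).

### Concentration of the posterior

Define

$$\Phi=\frac1L\sum_a\Big(\frac{t_a}\tau\Big)^2+\alpha_L\frac{\hat R}{R_0}.$$

By (7), on $\mathcal G$,

$$\Phi\ge\rho+\alpha(1-\rho)-o(1)\ge\min\{\alpha,1\}-o(1).\tag{8}$$

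For finite $\chi$, we have $\mathbb E_{\rm prior}\exp\big((1-\ell^{-1})\sum_at_a^2/(2\varsigma^2)\big)=\ell^{L/2}$. Hence, for every measurable set $\mathcal A$,

$$\mathbb E_{\rm prior}\Big[\mathbb 1_{\mathcal A}\,e^{-L\vartheta\hat R/(2\varsigma^2R_0)}\Big]\le\ell^{L/2}\exp\Big(-\frac{(1-\ell^{-1})N}{2\varsigma^2}\inf_{\mathcal A}\Phi\Big).\tag{9}$$

The prefactor is $e^{o(N/\varsigma^2)}$. Taking $\mathcal A=\mathcal G$, and adding the prior mass of $\mathcal G^c$, gives the lower bound on $F$ that matches (6).

By (6), the posterior mass of $\mathcal G^c$ tends to zero. By (6) and (9), so does the mass of $\{\Phi>\min\{\alpha,1\}+\eta\}$ for each fixed $\eta>0$. A posterior draw therefore lies in $\mathcal G$ and satisfies

$$\Phi\le\min\{\alpha,1\}+o(1)\tag{10}$$

with probability tending to one. For $\chi=\infty$, the same conclusions follow from (6), (8) and $N\Phi\le S$.

Suppose $\alpha<1$. Then (8) and (10) force $\rho\to0$, and (7) gives $\hat R\ge R_0-o(1)$. Now (10) gives $\hat R=R_0+o(1)$ and $\sum_at_a^2=o(N)$. Finally, (7) gives $R^{\rm clip}=R_0+o(1)$.

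Suppose $\alpha>1$. Then $\rho\to1$, so the first term of $\Phi$ is at least $1-o(1)$. By (10) it tends to $1$, and $\hat R\to0$. By (7), $R^{\rm clip}\to0$. Cauchy–Schwarz gives

$$\frac1L\sum_a\frac{t_a}\tau\ge\rho(1-o(1))-\sqrt{(1-\rho)\Phi}=1-o(1).$$

Expanding the square yields $L^{-1}\sum_a(t_a/\tau-1)^2\to0$. ∎

## D Excluding Partly Learned States

We prove Theorem 3. Set

$$\delta=\frac1{200},\qquad\gamma=\min\{\varepsilon/40,\ 10^{-4}V^{-4}\}.$$

Then $4\gamma\le\delta^2$. Assume $|\vartheta-\ell^2/4|\le\gamma\ell^2/2$. Implied constants depend only on $V,\lambda,\varepsilon$. Note that $m_n\le\phi_n(0)\le\vartheta$ for every $n$.

### The trial state

Take $t_a=t$ and $U_v=\bar y+u(e_v-\bar y)$, with all other parameters zero. Put $k=Le^{-2t}$ and $z=uA_{a,a-1}$. Then $R/R_0\le(1-z)^2+kz^2$.

Choose $z=1/(1+k)$. This gives $R/R_0\le k/(1+k)$ and

$$u\le\frac{1+Le^{-t}}{1+Le^{-2t}}\le1+\frac{\sqrt L}2 .$$

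Hence $S\le L\phi_L(t)+O(L)$, uniformly in $t$, and so

$$\min S\le Lm_L+O(L).\tag{11}$$

For the lower bounds we may assume $S(\Theta)\le L\ell^2$. In particular, $\|O\|=O(\sqrt L\,\ell)$.

### Classifying the rows

Define

$$\pi_q(b)=\frac{e^{C_{qb}}}{\sum_{b'}e^{C_{qb'}}},\qquad\mathcal E_a=\sum_bT_{ab}^2+\vartheta R_a/R_0 .$$

Then $S\ge\sum_a\mathcal E_a+\|C\|^2$.

Call row $a$ *exceptional* if $\|B_{a-1}\|>L^\gamma$, or if $a-1$ or $a$ has $q$-rank below $L^{1-\gamma}$ for some $q$. There are $O(L^{1-\gamma})$ exceptional rows. Every other row satisfies $\pi_q(a-1),\pi_q(a)\le L^{\gamma-1}$ for all $q$.

Call a nonexceptional row *expensive* if $\mathcal E_a>(\frac14+\gamma)\ell^2$, and *cheap* otherwise. Let $n_e$ and $n$ be their numbers. An expensive row has $\mathcal E_a\ge\vartheta+\gamma\ell^2/2$.

A cheap row has at most $\ell^2$ entries $T_{ab}$ below $-1$. Lemma 4 therefore applies with $h=1$, $|J|\ge L^{1-\gamma}-\ell^2-2$ and $\omega_a=O(\sqrt L\,\ell)$. We divide the cheap rows into two kinds.

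- An *idle* row has $t_a\le(\frac12-2\gamma)\ell$. Lemma 4 gives $R_a\ge R_0-L^{-\gamma/2}$. Hence $\mathcal E_a\ge\vartheta-o(1)$ and $\sum_bT_{ab}^2\le2\gamma\ell^2$. In particular, $|t_a|\le\delta\ell$.
- A *copying* row has $t_a>(\frac12-2\gamma)\ell$. Then $\mathcal E_a-t_a^2\le3\gamma\ell^2$, so $R_a\le13\gamma$.

For every cheap row and every $q$, we have $R_a\le2$, $t_a\le(\frac12+\gamma)\ell$, and

$$\sum_{b\ne a-1}T_{ab}^2\le\delta^2\ell^2,\qquad\kappa_{a-1}\le L^{-1/2+\delta},\qquad\kappa_a\le L^{-1+2\delta}.\tag{12}$$

The bound on $\kappa_{a-1}$ is the first claim of Lemma 4. The bound on $\kappa_a$ follows from the same count applied to position $a$.

If there is no copying row, then

$$S\ge L\vartheta+\tfrac\gamma2\ell^2n_e-o(L).\tag{13}$$

In the next four subsections we assume that a copying row $a_0$ exists.

### Decomposing the residual

For a function $G$ on $[V]$, let $G^\circ$ be $G$ minus its mean, and let $|G|$ be its root mean square norm. We identify a function with values in $\mathbb R^V$ with the matrix whose columns are its values. Its Frobenius norm is $\sqrt V\,|G|$.

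Fix a cheap row $a$ and condition on $x_a=q$. Put

$$M(v)=g(v)U_v,\qquad Y(v)=e_v,\qquad X=\zeta(f^a-y^a)=\sum_b\kappa_bg(x_b)(w_b-y^a).$$

Here $Y^\circ=I-\mathbf 1\mathbf 1^\top/V$ and $|Y^\circ|^2=R_0$. For $b\ne a$, let $X_b=\mathbb E[X\mid x_b]-\mathbb EX$. These are the first-order terms of the Hoeffding decomposition of $X$.

Using (12) and $\mathbb E[\zeta\mid x_{a-1}]=1+O(\kappa_{a-1}+\kappa_a)$, we obtain

$$\begin{aligned}X_b&=\kappa_b\big(M^\circ+g^\circ\,(B_b-\bar y)\big)\qquad(b\ne a-1,a),\\X_{a-1}&=\kappa_{a-1}M^\circ-Y^\circ+O(L^{-1/2+2\delta}),\\\mathbb EX&=(1-\kappa_a)\,Ug/V+\sum_{b\ne a}\kappa_bB_b+O(1).\end{aligned}\tag{14}$$

Here $Ug=\sum_vg(v)U_v$. Orthogonality and $\zeta\le V$ give

$$\|\mathbb EX\|^2+\sum_{b\ne a}|X_b|^2\le\mathbb E\|X\|^2\le V^2R_{aq}\le V^3R_a.\tag{15}$$

### No key dominates

Apply (15) to the copying row $a_0$, with any $q$. Each $|X_b|$ is at most $\sqrt{13V^3\gamma}\le1/(8\sqrt V)$. By (14),

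$$|\kappa_{a_0-1}M^\circ-Y^\circ|\le\frac1{4\sqrt V}.\tag{16}$$

The matrix $Y^\circ$ has $V-1$ singular values equal to one. Its distance in $|\cdot|$ from every matrix of rank at most one is at least $\sqrt{(V-2)/V}>1/2$. This is where we use $V\ge3$.

The function $g^\circ(B_b-\bar y)$ has rank at most one as a matrix. Thus (14) and (16) give $|X_b|\ge\kappa_b/(4\kappa_{a_0-1})$ for $b\ne a_0-1,a_0$. It follows that $\kappa_b\le\kappa_{a_0-1}$, that is,

$$\pi_q(b)\le\pi_q(a_0-1)\,e^{t_{a_0}-T_{a_0b}}.$$

The two omitted positions have $\pi_q\le L^{\gamma-1}$. For every $q$ we conclude that

$$\max_b\pi_q(b)\le L^{-1/2+2\delta},\qquad\|\pi_q\|\le L^{-1/4+\delta}.\tag{17}$$

By (16), the $(V-1)$-st singular value of $\kappa_{a_0-1}M^\circ$ is at least $1/2$. Since $M^\circ=U\operatorname{diag}(g)Y^\circ$, the corresponding singular value of $U$ satisfies

$$\sigma_{V-1}(U)\ge L^{1/2-\delta}/(2V).\tag{18}$$

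Let $g_*$ and $M_*$ belong to row $a_0$ and $q=1$. Put $\mu=|M_*^\circ|/\sqrt{R_0}$. By (16), $\mu\ge\frac12L^{1/2-\delta}$, and the bound on $\|O\|$ gives $\mu=O(\sqrt L\,\ell)$.

### All cheap rows weight the tokens alike

Return to an arbitrary cheap row $a$ and token $q$. Use $|e^s-1|\le|s|e^{|s|}$, Cauchy–Schwarz, (12) and (17) to get

$$\Big|\sum_b\pi_q(b)e^{T_{ab}}-1\Big|\le L^\delta\|\pi_q\|\,\delta\ell+\pi_q(a-1)(1+e^{t_a})=O(L^{-1/5}).$$

Consequently,

$$\kappa_b=\pi_q(b)e^{T_{ab}}\big(1+O(L^{-1/5})\big),\qquad\|\kappa\|=O(L^{-1/4+2\delta}).\tag{19}$$

By (15), $\mathbb EX=O(1)$. The last line of (14) then gives

$$\|Ug\|=O(1+\|\kappa\|\,\|B\|)=O(L^{1/4+3\delta}).$$

Let $\nu$ be a unit right singular vector of $U$ for its smallest singular value. By (18), $g=r\nu+O(L^{-1/4+4\delta})$ for some $|r|\le V$. Since $\sum_vg(v)=V$, we have $|\langle\nu,\mathbf 1\rangle|\ge1/2$ and

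$$r=V/\langle\nu,\mathbf 1\rangle+O(L^{-1/4+4\delta}).$$

The same holds for $g_*$. Therefore $\|g-g_*\|=O(L^{-1/4+4\delta})$, and $|M^\circ-M_*^\circ|=O(L^{1/4+5\delta})$. As $\frac14-6\delta>\frac15$, this yields

$$|M^\circ|=\sqrt{R_0}\,\mu\,\big(1+O(L^{-1/5})\big).\tag{20}$$

We can now sharpen (15). The variable $\zeta$ has mean $1+O(\kappa_a)$. By Hoeffding's inequality and (19),

$$\Pr(\zeta>1+L^{-1/5})\le\exp(-cL^{1/10-4\delta})$$

for some $c>0$. On every input, $\|X\|=O(\sqrt L\,\ell)$. Since $R_{aq}=O(1)$, we get

$$\sum_{b\ne a}|X_b|^2\le\mathbb E\|X\|^2\le R_{aq}+O(L^{-1/5}).\tag{21}$$

### Reducing the action to a sum over keys

Put $\xi_{qb}=\mu\pi_q(b)$ and $\mathcal C=\{a-1:a\text{ is cheap}\}$. For $b\in\mathcal C$ we have $\xi_{qb}\le L^{-1/2+\delta}$ and $\|B_b\|\le L^\gamma$.

Equations (14), (19) and (20), with the triangle inequality, give

$$\begin{aligned}|X_b|^2&=R_0\,\xi_{qb}^2\,e^{2T_{ab}}\big(1+O(L^{-1/5})\big)\qquad(b\in\mathcal C\setminus\{a-1,a\}),\\|X_{a-1}|^2&\ge R_0\,(1-e^{t_a}\xi_{q,a-1})_+^2-O(L^{-1/5}).\end{aligned}$$

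By $e^{2s}\ge1+2s$, Cauchy–Schwarz and (12),

$$\sum_{b\in\mathcal C\setminus\{a-1,a\}}\xi_{qb}^2e^{2T_{ab}}\ge\sum_{b\in\mathcal C}\xi_{qb}^2-O(\ell L^{-1/2+2\delta}).$$

Insert these bounds into (21). The sum there is $O(1)$, so relative errors become additive errors. We obtain

$$\frac{R_{aq}}{R_0}\ge(1-e^{t_a}\xi_{q,a-1})_+^2+\sum_{b\in\mathcal C}\xi_{qb}^2-O(L^{-1/5}).$$

The noise term is the same in all $n$ cheap rows. Summing over these rows and regrouping by key gives

$$\sum_{a\text{ cheap}}\mathcal E_a\ge\frac1V\sum_q\sum_{a\text{ cheap}}\Psi(t_a,\xi_{q,a-1})-o(L),$$

where

$$\Psi(t,\xi)=t^2+\vartheta(1-e^t\xi)_+^2+n\vartheta\xi^2 .$$

Minimizing over $\xi\ge0$ gives $\phi_n(t)$. Thus $\Psi\ge m_n$, and

$$\Delta=\frac1V\sum_q\sum_{a\text{ cheap}}\big(\Psi(t_a,\xi_{q,a-1})-m_n\big)$$

is a sum of nonnegative terms.

It remains to compare $m_n$ with $m_L$. Let $s=\frac12\ln(L/n)\le\ell/2$. Then $\phi_L(t+s)=\phi_n(t)+2ts+s^2$, and a minimizer of $\phi_n$ has $|t|\le\ell$. Hence

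$$n(m_L-m_n)\le3n\ell s\le2\ell(L-n).$$

Now add the expensive rows and use $L-n=n_e+O(L^{1-\gamma})$. The result is

$$S\ge Lm_L+\tfrac\gamma3\ell^2n_e+\Delta+\|C\|^2-o(L).\tag{22}$$

Together, (11), (13) and (22) prove part (a).

### The barrier

Let $\varepsilon\le R/R_0\le1-\varepsilon$. By (11), we may assume $S\le Lm_L+L\ln^2\ell$. Then (13) or (22) gives $n_e=o(L)$, so $n=(1-o(1))L$.

Idle rows have loss at least $R_0-o(1)$. Since $R\le(1-\varepsilon)R_0$, at least $\varepsilon L/2$ rows are copying. In particular, (22) applies.

Each copying row has $t_a^2\ge(\frac14-2\gamma)\ell^2\ge(1-\varepsilon/4)\vartheta$. If there are $n_c$ of them, then

$$n_c(1-\varepsilon/4)\vartheta+\varepsilon L\vartheta\le S\le(1+o(1))L\vartheta .$$

Thus $n_c\le(1-3\varepsilon/4+o(1))L$, and at least $\varepsilon L/2$ rows are idle.

Fix $q=1$ and write $\xi=\xi_{1,a-1}$. If a copying row has $\xi<\ell^{-3/5}L^{-1/2}$, then

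$$\Psi(t_a,\xi)-m_n\ge\Psi(t_a,\xi)-\Psi(t_a-1,e\xi)=2t_a-1-(e^2-1)n\vartheta\xi^2\ge\ell/2 .$$

An idle row has $e^{t_a}\xi\le L^{-1/2+2\delta}$. If it also has $\xi>\ell^{-4/5}L^{-1/2}$, then

$$\Psi(t_a,\xi)-m_n\ge n\vartheta\xi^2-o(1)\ge\ell^{2/5}/5 .$$

By (22), $\Delta\le2L\ln^2\ell$. So only $o(L)$ rows fall into these two cases.

From the remaining rows, form at least $\varepsilon L/3$ disjoint pairs, each with a copying row $a$ and an idle row $a'$. Every pair satisfies

$$C_{1,a-1}-C_{1,a'-1}=\ln\frac{\xi_{1,a-1}}{\xi_{1,a'-1}}\ge\frac{\ln\ell}5 .$$

It contributes at least $\ln^2\ell/50$ to $\|C\|^2$. Hence $\|C\|^2\ge\varepsilon L\ln^2\ell/150$. Equations (11) and (22) now prove part (b).

### Locating the jump

The function $\vartheta\mapsto\min S/L$ is concave. The value $R/R_0$ of any minimizer is a supergradient, so the loss of minimizers is nonincreasing in $\vartheta$.

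Apply Theorem 2 with $\chi=\infty$ at the endpoints $\vartheta=(\frac14\pm\frac\gamma2)\ell^2$. All minimizers have $R>(1-\varepsilon)R_0$ at the left endpoint and $R<\varepsilon R_0$ at the right endpoint. Part (b) excludes intermediate losses between them. There is therefore a single switching value $\vartheta_c$.

The action is continuous and coercive, so limits of minimizers from either side are minimizers at $\vartheta_c$. Both kinds thus occur there. In particular, $1/2$ is a supergradient at $\vartheta_c$, and $\vartheta_c$ maximizes $\min S/L-\vartheta/2$.

Let $t_0$ attain $\vartheta_0$, and put $k_0=Le^{-2t_0}$. Then $k_0$ minimizes $\frac14(\ell-\ln k)^2(1+k)$ over $0<k\le\sqrt L$. Comparison with $k=1/\ell$ gives first $k_0=O(1)$, and then $k_0=o(1)$ and $t_0\le\ell$. The stationarity condition is $k_0(\ell-\ln k_0)=2(1+k_0)$. It yields

$$k_0=\frac2\ell\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big),\qquad4\vartheta_0=\ell^2+2\ell\ln\frac{e\ell}2+O(\ln^2\ell).$$

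In particular, $\vartheta_0$ lies in the range of part (a).

At $\vartheta=\vartheta_0$, we have $\phi_L(t)\ge\vartheta_0$ for $t\ge\ell/4$, by the definition of $\vartheta_0$. For $t\le\ell/4$, we have $\phi_L(t)\ge\vartheta_0/(1+L^{-1/2})$. So $m_L=\vartheta_0-o(1)$ at this point.

For general $\vartheta$, we have both $m_L\le\vartheta$ and

$$m_L\le\phi_L(t_0)=\vartheta_0+(\vartheta-\vartheta_0)\frac{k_0}{1+k_0}.$$

Therefore

$$m_L-\frac\vartheta2\le\frac{\vartheta_0}2-\frac{|\vartheta-\vartheta_0|}4,$$

with equality up to $o(1)$ at $\vartheta_0$. By part (a) and the maximizing property of $\vartheta_c$, it follows that $|\vartheta_c-\vartheta_0|=O(1)$. Converting from $\vartheta$ to $P$ proves part (c). ∎
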